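\documentclass[3p,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\epsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\modd}{\,\mathrm{mod}\,}
\newcommand{\cC}{\mathscr C}
\newcommand{\cD}{\mathscr D}
\newcommand{\cF}{\mathscr F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cont}{\mathfrak c}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\non}{\mathrm{non}(\mathcal N)}
\newcommand{\cov}{\mathrm{cov}(\mathcal N)}

\begin{document}

\begin{frontmatter}
\title{PAC learnability under non-atomic measures: a short proof of Pestov's criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

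\begin{abstract}
Assuming Martin's Axiom, Pestov proved that a class of Borel sets is PAC learnable under non-atomic measures exactly when its VC dimension modulo countable sets is finite. We give a short proof of this theorem, with all nine of its equivalent conditions. Once the target and the measure are fixed, Pestov's learning rule almost surely takes only countably many values. The Vapnik--Chervonenkis theorem for countable classes therefore applies directly, and the transfinite induction at the heart of the known proof is not needed. The argument extends to function classes. Separately, we show that the set-theoretic hypothesis cannot be deleted: in the random real model the criterion fails for the class of graphs of polynomials.
\end{abstract}
\end{frontmatter}

\section{Introduction}

For a sufficiently measurable concept class, distribution-free PAC learnability, the uniform Glivenko--Cantelli property and finiteness of the VC dimension all amount to the same thing \cite{VC,BEHW}. Vidyasagar \cite[Problem 12.8]{Vid} asked what replaces the VC dimension when only non-atomic distributions are allowed. Something has to change: the finite and cofinite subsets of $[0,1]$ form a class of infinite VC dimension, yet a non-atomic measure sees only two concepts in it.

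The answer is due to Pestov \cite{P10,P13}. Say that a class $\cC$ \emph{shatters} sets $B_1,\dots,B_m$ if for each $J\subseteq[m]=\{1,\dots,m\}$ some $C_J\in\cC$ contains the $B_i$ with $i\in J$ and misses the others. The \emph{VC dimension modulo countable sets}, $\VC(\cC\modd\omega_1)$, is the supremum of those $m$ for which $\cC$ shatters $m$ uncountable sets. Call $\cC$ \emph{universally separable} if it has a countable subclass $\cD$ such that the indicator of each member of $\cC$ is the pointwise limit of a sequence of indicators of members of $\cD$. Write $P_{na}$ for the family of non-atomic probability measures on the domain.

\begin{theorem}[Pestov {\cite[Theorem 1.1]{P13}}]\label{th:main}
Assume Martin's Axiom. For a non-empty class $\cC$ of Borel subsets of a standard Borel space $\Omega$, these conditions are equivalent.
\begin{enumerate}
\item[(1)] $\cC$ is PAC learnable under $P_{na}$.
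\item[(2)] $\VC(\cC\modd\omega_1)<\infty$.
\item[(3)] Each countable $\cD\subseteq\cC$ has finite VC dimension outside some countable subset of $\Omega$.
\item[(4)] For some $d$, each countable $\cD\subseteq\cC$ has VC dimension at most $d$ outside some countable subset of $\Omega$.
\item[(5)] Each countable $\cD\subseteq\cC$ is uniform Glivenko--Cantelli under $P_{na}$.
\item[(6)] Condition (5) holds with a sample complexity independent of $\cD$.
\end{enumerate}
When $\cC$ is universally separable, Martin's Axiom is not required, and the list can be continued.
\begin{enumerate}
\item[(7)] $\cC$ has finite VC dimension outside some countable subset of $\Omega$.
\item[(8)] $\cC$ is uniform Glivenko--Cantelli under $P_{na}$.
\item[(9)] Every consistent learning rule for $\cC$ is PAC under $P_{na}$.
\end{enumerate}
\end{theorem}

The difficulty lies in obtaining (1), because no measurability is assumed of the class as a whole. An arbitrary consistent rule can then fail even in VC dimension one. This was shown under the Continuum Hypothesis in \cite{BEHW}, following \cite{DD}, and recently in ZFC by de Arruda Campos, Fernandes and de Oliveira Rodrigues \cite{CFR}.

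Pestov well-orders $\cC$ and returns the first concept that fits the data. For a given target, this rule has fewer than $\cont=2^{\aleph_0}$ possible outputs. He then shows, by transfinite induction on cardinality, that all subclasses of size less than $\cont$ are uniform Glivenko--Cantelli with a common sample complexity, and deduces that the rule is PAC \cite[Lemmas 3.5 and 4.2--4.4]{P13}. The conference version \cite{P10} and the distribution-free version \cite{P11} rest on the same induction, and we know of no other proof.

We keep the rule and dispense with the induction. The observation is that \emph{for a fixed target and a fixed measure, the output of the rule is a discrete random variable} (Lemma~\ref{l:discrete}). The countable class in which it lies varies with the measure. This does no harm, since the Vapnik--Chervonenkis bound depends only on the dimension. Thus no uniform law of large numbers for uncountable classes is involved.

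The rest of the proof also becomes shorter. A single construction shows that each of (1) and (5) implies (2), without packing numbers or metric entropy. This closes the circle of implications, so the two diagonal arguments by which \cite{P13} obtains uniform bounds are unnecessary, and (2)--(6) are seen to be equivalent in ZFC. Stone spaces do not appear. Besides the learning rule, we take from \cite{P13} the argument for (2)$\Rightarrow$(4) and the measure used in the lower bound; both are given in full.

Section~\ref{s:setting} fixes the definitions and states the classical results we use. The whole proof of Theorem~\ref{th:main} is in Sections~\ref{s:rule}--\ref{s:proof}. Two supplements follow, on which the proof does not depend. Section~\ref{s:functions} treats function classes. Section~\ref{s:poly} shows that one cannot simplify further by deleting the set-theoretic hypothesis, which answers a question in \cite[Section 10]{P13}.

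\section{The setting}\label{s:setting}

Our conventions are those of \cite{P13}. Measures are identified with their completions. A sample is a point $\sigma\in\Omega^n$, drawn according to the product measure $\mu^n$, and $\mu_\sigma$ is its empirical measure.

Given a map $\cL\colon\bigcup_n\Omega^n\times\{0,1\}^n\to\cC$, write $\cL_C(\sigma)$ for its value on the sample $\sigma$ labelled by $C$. The map is a \emph{learning rule} if its \emph{error} $\mu(\cL_C(\sigma)\sd C)$ is a $\mu^n$-measurable function of $\sigma$ for all $C\in\cC$, $\mu\in P_{na}$ and $n$. The rule is \emph{consistent} if $\cL_C(\sigma)$ always agrees with $C$ at the points of $\sigma$. It is \emph{PAC under $P_{na}$} if there is a function $s(\e,\delta)$, its \emph{sample complexity}, such that for $\e,\delta>0$
\[
\mu^n\{\sigma\colon\mu(\cL_C(\sigma)\sd C)>\e\}\le\delta
\qquad(C\in\cC,\ \mu\in P_{na},\ n\ge s(\e,\delta)).
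\]
A class that admits such a rule is \emph{PAC learnable under $P_{na}$}. Put
\[
\dev_\mu(\cD,\sigma)=\sup_{H\in\cD}|\mu(H)-\mu_\sigma(H)|.
\]
The class $\cD$ is \emph{uniform Glivenko--Cantelli under $P_{na}$}, with sample complexity $s(\e,\delta)$, if
\begin{equation}\label{eq:gc}
\mu^n\{\sigma\colon\dev_\mu(\cD,\sigma)\ge\e\}\le\delta
\end{equation}
whenever $\mu\in P_{na}$ and $n\ge s(\e,\delta)$.

A standard Borel space has at most $\cont$ Borel subsets. Each uncountable one contains a Cantor set \cite[13.6]{Kec}, and so carries a non-atomic probability measure. Beyond this we use two classical theorems, on which \cite{P13} also relies.

\begin{theorem}[Vapnik--Chervonenkis \cite{VC}]\label{th:vc}
There is a function $s_d(\e,\delta)$ such that \eqref{eq:gc} holds for every probability measure $\mu$, every countable class $\cD$ of measurable sets of VC dimension at most $d$, and every $n\ge s_d(\e,\delta)$.
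\end{theorem}

\begin{theorem}[Martin--Solovay \cite{MS}; see {\cite[II.2.21]{Kun}}]\label{th:ms}
Assume Martin's Axiom. For a non-atomic probability measure on a standard Borel space, a union of fewer than $\cont$ null sets is null.
\end{theorem}

The second is usually stated for Lebesgue measure, to which every such measure is isomorphic \cite[17.41]{Kec}. We apply the first in the following form, where $\cD\sd C=\{H\sd C\colon H\in\cD\}$.

\begin{corollary}\label{c:vc}
Let $\cD$ be a countable class of Borel sets with VC dimension at most $d$ outside a countable set $N$, and let $C$ be Borel. Then $\cD$ and $\cD\sd C$ are uniform Glivenko--Cantelli under $P_{na}$ with sample complexity $s_d$.
\end{corollary}

\begin{proof}
The two classes shatter the same finite sets of points, and $N$ is null for each $\mu\in P_{na}$. Apply Theorem~\ref{th:vc} on $\Omega\setminus N$.
\end{proof}

\section{Learning under Martin's Axiom}\label{s:rule}

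Enumerate $\cC$ without repetitions as $\{C_\alpha\colon\alpha<\kappa\}$, where $\kappa\le\cont$ is a cardinal. Following \cite{P13}, let $\cL$ return the first concept that agrees with the labelled sample, or $C_0$ if there is none.

\begin{lemma}[Assuming Martin's Axiom]\label{l:discrete}
For all $C\in\cC$, $\mu\in P_{na}$ and $n$, there are countably many measurable sets which cover almost all of $\Omega^n$ and on each of which $\cL_C$ is constant.
\end{lemma}

\begin{proof}
Given a family of fewer than $\cont$ measurable subsets of $(\Omega^n,\mu^n)$, choose a countable subfamily whose union $W$ has the largest possible measure. For each member $E$ of the family, $E\setminus W$ is null. By Theorem~\ref{th:ms},
\begin{equation}\label{eq:exhaust}
\text{the union of the whole family differs from $W$ by a null set, and so is measurable.}
\end{equation}

Let $C=C_\gamma$. The samples on which $C_\alpha$ agrees with $C$ form the Borel set $S_\alpha=(\Omega\setminus(C_\alpha\sd C))^n$, and $\cL_C$ equals $C_\alpha$ on
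\[
E_\alpha=S_\alpha\setminus\bigcup_{\beta<\alpha}S_\beta .
\]
By \eqref{eq:exhaust}, each $E_\alpha$ is measurable. Since $S_\gamma=\Omega^n$, the sets $E_\alpha$ with $\alpha\le\gamma$ cover $\Omega^n$. There are fewer than $\cont$ of them, so by \eqref{eq:exhaust} again, countably many cover almost all of $\Omega^n$.
\end{proof}

The sets $E_\alpha$ already occur in \cite[Lemma 4.4]{P13}, where they serve only to check measurability. In fact they give the error bound too.

\begin{corollary}[Assuming Martin's Axiom]\label{c:learn}
If (4) holds with the bound $d$, then $\cL$ is a consistent learning rule which is PAC under $P_{na}$ with sample complexity $s_d$.
\end{corollary}

\begin{proof}
Consistency is built into the definition. Fix $C$, $\mu$ and $n$. By Lemma~\ref{l:discrete} the error is measurable, and $H=\cL_C(\sigma)$ almost surely belongs to a fixed countable class $\cD\subseteq\cC$. Since $\mu_\sigma(H\sd C)=0$, we have
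\[
\mu(H\sd C)\le\dev_\mu(\cD\sd C,\sigma)\quad\text{almost surely.}
\]
If $n\ge s_d(\e,\delta)$, the right side is less than $\e$ with probability at least $1-\delta$, by Corollary~\ref{c:vc}.
\end{proof}

\section{VC dimension modulo countable sets}\label{s:dim}

The \emph{cells} of a family of concepts $(C_J)_{J\subseteq[m]}$ are the sets
\[
A_i=\bigcap_{J\ni i}C_J\setminus\bigcup_{J\not\ni i}C_J,\qquad i\in[m].
\]
They are Borel and pairwise disjoint, and the family witnesses the shattering of $B_1,\dots,B_m$ exactly when $B_i\subseteq A_i$ for all $i$. So $\VC(\cC\modd\omega_1)\ge m$ means that some such family in $\cC$ has all its cells uncountable. The next lemma and its proof come from \cite[Theorem 8.3]{P13}.

\begin{lemma}\label{l:upper}
If $\VC(\cC\modd\omega_1)\le d$, then (4) holds with the bound $d$.
\end{lemma}

\begin{proof}
Let $\cD\subseteq\cC$ be countable. The finite families drawn from $\cD$ have countably many cells in all, so the union $N$ of those cells which are countable is itself countable. If one of these families shatters points $x_1,\dots,x_m\notin N$, then $x_i\in A_i\setminus N$, and therefore every $A_i$ is uncountable. Hence $m\le d$.
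\end{proof}

For the converse we use the measure from \cite[Theorem 7.2]{P13}, together with the familiar device of flipping the labels that the learner has not seen (cf.\ \cite{BEHW}).

\begin{lemma}\label{l:lower}
If $\VC(\cC\modd\omega_1)=\infty$, then both (5) and (1) fail.
\end{lemma}

\begin{proof}
For each $n$, choose a family $(C_J)_{J\subseteq[2n]}$ in $\cC$ with uncountable cells, and a measure $\mu\in P_{na}$ giving each cell mass $1/(2n)$. Almost every $\sigma\in\Omega^n$ has all its points in the cells. For such $\sigma$, let $U$ be the set of indices of the cells it misses, so that $|U|\ge n$.

We have $\mu(C_U)\ge1/2$ and $\mu_\sigma(C_U)=0$. Thus the concepts chosen for $n=1,2,\dots$ form a countable class violating (5).

Now take any learning rule, and let $e_J(\sigma)$ be its error on the target $C_J$. The concepts $C_J$ and $C_{J\sd U}$ label $\sigma$ identically and differ on a set of measure at least $1/2$. By the triangle inequality,
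\[
e_J(\sigma)+e_{J\sd U}(\sigma)\ge1/2 .
\]
So the average of $e_J(\sigma)$ over all $J$ is at least $1/4$. Integrating over $\sigma$, we find a $J$ with $\int e_J\,d\mu^n\ge1/4$. As $e_J\le1$, this gives $\mu^n\{e_J>1/8\}\ge1/8$. Since $n$ is arbitrary, the rule is not PAC.
\end{proof}

\section{Proof of the theorem from the Introduction}\label{s:proof}

\subsection{The general case}

\noindent(2)$\Rightarrow$(4): Lemma~\ref{l:upper}.

\noindent(4)$\Rightarrow$(3) and (6)$\Rightarrow$(5): immediate.

\noindent(4)$\Rightarrow$(6) and (3)$\Rightarrow$(5): Corollary~\ref{c:vc}.

\noindent(5)$\Rightarrow$(2) and (1)$\Rightarrow$(2): Lemma~\ref{l:lower}.

\noindent(4)$\Rightarrow$(1): Corollary~\ref{c:learn}. No other step uses Martin's Axiom.

\subsection{The universally separable case}

Let the countable class $\cD$ witness universal separability. Then $\cD$ and $\cC$ have the same traces on finite sets. By dominated convergence,
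\[
\dev_\mu(\cC,\sigma)=\dev_\mu(\cD,\sigma)
\quad\text{and}\quad
\dev_\mu(\cC\sd C,\sigma)=\dev_\mu(\cD\sd C,\sigma)\quad(C\in\cC).
\]
This gives (3)$\Rightarrow$(7) and (5)$\Rightarrow$(8). The converses follow on passing to subclasses.

\smallskip
\noindent(3)$\Rightarrow$(9): the error of any consistent rule on the target $C$ is at most $\dev_\mu(\cC\sd C,\sigma)=\dev_\mu(\cD\sd C,\sigma)$, and Corollary~\ref{c:vc} applies.

\smallskip
\noindent(9)$\Rightarrow$(1): we need only exhibit a consistent learning rule. List $\cD$ in a sequence and return its first term that agrees with the sample, or a fixed concept if none does. This is consistent with $\cC$, because the traces are the same. For each target the output is constant on the pieces of a countable Borel partition of $\Omega^n$, so the error is measurable.

\smallskip
The route (3)$\Rightarrow$(9)$\Rightarrow$(1) avoids Martin's Axiom. The proof of Theorem~\ref{th:main} is complete.\qed

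\section{Function classes}\label{s:functions}

The same argument gives the companion result \cite[Theorem 1.2]{P13}. Functions $(f_J)_{J\subseteq[m]}$ are said to \emph{$\eta$-shatter} sets $B_1,\dots,B_m$, with levels $h_1,\dots,h_m$, if
\begin{equation}\label{eq:fat}
f_J>h_i+\eta\ \text{ on }B_i\quad(i\in J),\qquad
f_J<h_i-\eta\ \text{ on }B_i\quad(i\notin J).
\end{equation}
Taking the $B_i$ to be singletons defines the fat-shattering dimension at scale $\eta$; taking them uncountable defines its version modulo countable sets. For a class $\cF$ of $[0,1]$-valued functions, read (1)--(9) with real labels, with the $L^1(\mu)$ distance as error, with means in place of measures, and with a bound $d(\eta)$ at each scale $\eta>0$ in place of a bound on the VC dimension.

\begin{theorem}[Pestov]\label{th:fun}
For a non-empty class $\cF$ of Borel functions $\Omega\to[0,1]$, conditions (2)--(6) are equivalent, and under Martin's Axiom they imply (1). If $\cF$ is universally separable, they are equivalent to (7) and to (8), and they imply (9).
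\end{theorem}

\begin{proof}
We go through the steps above in order.

Theorem~\ref{th:vc} holds for countable function classes with fat-shattering dimension at most $d(\eta)$ at every scale, the bound $s_d$ depending only on the function $d$ \cite{ABCH}. One exceptional set serves all scales: take the union of those for $\eta=1/k$, $k\in\N$. In Corollary~\ref{c:vc}, replace $\cD\sd C$ by the two classes $\{(g-f)^+\colon g\in\cD\}$ and $\{(f-g)^+\colon g\in\cD\}$, where $f$ is the target. If either class $\eta$-shatters points $x_i$, the levels $h_i$ are positive, so \eqref{eq:fat} stays true without the positive parts. Hence $\cD$ $\eta$-shatters the same points, with levels $f(x_i)+h_i$ or $f(x_i)-h_i$ respectively.

In Lemma~\ref{l:discrete}, take $S_\alpha=\{x\colon f_\alpha(x)=f(x)\}^n$. In Corollary~\ref{c:learn}, the error is at most the sum of the deviations of the two classes, so $s_d(\e/2,\delta/2)$ points suffice.

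The cell $A_i$ is now the largest set $B_i$ satisfying \eqref{eq:fat}. Finitely many points that are $\eta$-shattered are so with rational levels. Therefore Lemma~\ref{l:upper} goes through at each scale, using only cells with rational levels.

In Lemma~\ref{l:lower} we need only the failure of (5). If the dimension modulo countable sets is infinite at scale $\eta$, use $m\ge n/\eta$ uncountable cells of equal mass. The function $g=f_{[m]\setminus U}-f_U$ lies in $(2\eta,1]$ on the cells met by $\sigma$ and is negative on the others. Its empirical mean exceeds $2\eta$, while its mean is at most $n/m\le\eta$. So one of $f_{[m]\setminus U}$, $f_U$ has deviation greater than $\eta/2$.

Finally, strict inequalities at finitely many points survive pointwise approximation. So in the universally separable case $\cF$ and $\cD$ $\eta$-shatter the same finite sets, and Section~\ref{s:proof} yields all the implications claimed.
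\end{proof}

\begin{remark}
In \cite{P13} the functions are only assumed universally measurable. In that generality (5)$\Rightarrow$(2) is false. Indeed, there is an uncountable \emph{universal null} set, that is, one null for every $\mu\in P_{na}$ (see \cite{Mil}), and the indicators of its subsets satisfy (6) but not (2).

Theorem~\ref{th:fun} does hold for universally measurable functions if the exceptional sets are taken to be universal null and the shattered sets are required not to be. The only new point is that $\cF$ may have more than $\cont$ members. For every Borel probability measure $\mu$, choose one member of $\cF$ from each class of $\mu$-almost equal members. This produces a subclass $\cF_0$ of size at most $\cont$, over which we run the rule. Under a given $\mu$, any target almost surely yields the same labels and the same error as its representative in $\cF_0$, so the proof applies. In particular, each of (2)--(6) in its original wording still implies (1) under Martin's Axiom.
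\end{remark}

\section{The need for a set-theoretic hypothesis}\label{s:poly}

Pestov asked whether Martin's Axiom can be dropped when $\cC$ is image admissible Souslin \cite[Section 10]{P13}. This property holds for every class parametrized by a standard Borel space with a Borel membership relation. An example is the class $\mathscr G$ of graphs of real polynomials in $\Omega=[0,1]\times\R$. Distinct graphs have finite intersection, so $\VC(\mathscr G\modd\omega_1)=1$, and under Martin's Axiom $\mathscr G$ is learnable.

Let $\non$ be the least size of a non-null subset of $[0,1]$, and $\cov$ the least number of null sets covering $[0,1]$. By the isomorphism theorem, any non-atomic standard probability space gives the same two cardinals. The inequality $\non<\cov$ holds in the random real model \cite{Bla}.

\begin{theorem}\label{th:poly}
If $\non<\cov$, then $\mathscr G$ is not PAC learnable under $P_{na}$. Thus the implication (2)$\Rightarrow$(1) is independent of ZFC, even for image admissible Souslin classes.
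\end{theorem}

We need a variant of the known strong Fubini theorems for non-measurable functions \cite{Fri,Fre,CL}, and include its proof.

\begin{lemma}\label{l:fubini}
Assume $\non<\cov$. Let $P,Q$ be non-atomic standard probability spaces, and let $f\le g$ be bounded functions on $P\times Q$ such that all sections $f(p,\cdot)$ and $g(\cdot,q)$ are measurable. Then
\[
\inf_p\int f(p,q)\,dq\le\sup_q\int g(p,q)\,dp .
\]
\end{lemma}

\begin{proof}
Call the right side $b$, and suppose the left side is larger. For $\bar p\in P^\N$, put
\[
Y(\bar p)=\Big\{q\colon\limsup_k\frac1k\sum_{i\le k}f(p_i,q)>b\Big\}.
\]
By Fatou's lemma this set has positive measure, so almost every sequence in $Q^\N$ has a term in it. Take a non-null $X\subseteq P^\N$ with $|X|<\cov$. Then a single sequence $(q_j)$ has a term in $Y(\bar p)$ for every $\bar p\in X$. In other words, the countably many sets $\{\bar p\colon q_j\in Y(\bar p)\}$ cover $X$. Each of them is null, by the strong law of large numbers for $g(\cdot,q_j)$. This is a contradiction.
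\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Suppose there is a PAC rule. Take as target the graph of $p$, with the distribution of $(t,p(t))$ for $t$ uniform in $[0,1]$. Every other graph has error $1$. So for some $n$ and every $p$, there is a Borel set $G_p\subseteq[0,1]^n$ of measure at least $7/8$ such that the rule returns the graph of $p$ on the positively labelled sample $(t_i,p(t_i))_{i\le n}$ whenever $t\in G_p$. Put $v_t(x)=\prod_i(x-t_i)$. The polynomials $p$ and $p+v_t$ give the same sample, so $t\notin G_p\cap G_{p+v_t}$.

Identify both the monic polynomials of degree $n$ and the polynomials of degree less than $n$ with $\R^n$, through their $n$ lowest coefficients. Let $V_p$ consist of those $v_t$ for which more than half of the $n!$ permutations carry $t$ into $G_p$. This set is Borel, since $t\mapsto v_t$ is continuous and injective on the compact set of non-decreasing tuples. Two majorities must intersect, so
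\begin{equation}\label{eq:conflict}
v\in V_p\ \Longrightarrow\ v\notin V_{p+v}.
\end{equation}
For uniform $t$, Markov's inequality shows that $v_t\notin V_p$ with probability at most $1/4$.

The Jacobian of $t\mapsto v_t$ is $\pm\prod_{i<j}(t_i-t_j)$, which is non-zero almost everywhere. Hence $v_t$ has a density, vanishing outside some cube $[-r,r]^n$. Truncate this density to a bounded Borel function $\phi\ge0$ with $\int\phi\ge3/4$. For every $p$,
\[
\int_{\R^n\setminus V_p}\phi\le\frac14,\qquad\int_{V_p}\phi\ge\frac12 .
\]
Let $P$ be the cube $[-R,R]^n$ of polynomials of degree less than $n$, and $Q$ the cube $[-R-r,R+r]^n$ of monic polynomials, each with normalized Lebesgue measure. Define
\[
f(p,q)=\phi(q-p)\,\mathbf 1[q-p\in V_p],\qquad
g(p,q)=\phi(q-p)\,\mathbf 1[q-p\notin V_q].
\]
Then $f\le g$ by \eqref{eq:conflict}, and Lemma~\ref{l:fubini} gives $1/(2\operatorname{vol}Q)\le1/(4\operatorname{vol}P)$. This says that $(1+r/R)^n\ge2$, which is false for large $R$.
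\end{proof}

\section{Conclusion and open problems}

Set theory enters Pestov's criterion at a single point: it makes the output of one learning rule a discrete random variable. Everything else concerns countable classes. For the same reason, sharper bounds for consistent learning of countable classes carry over unchanged. For instance, using \cite[Theorem 2.1]{BEHW} in Corollary~\ref{c:learn} gives sample complexity $O(\e^{-1}(d\log(1/\e)+\log(1/\delta)))$.

The criterion holds if unions of fewer than $\cont$ null sets are null, and fails if $\non<\cov$. What is its exact strength? In particular, is it enough to assume $\non=\cont$?

The class of Section~\ref{s:poly} has infinite classical VC dimension. We do not know whether ZFC proves that every class of Borel sets of finite VC dimension admits some PAC learning rule.

\end{document}
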